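# A Single-Exchange Proof of Support Recovery for Group Splicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu, Zhu and Wang showed that their group-splicing algorithm retains every relevant group of a linear model with high probability. We give a short proof of this theorem. If a relevant group is missing, replacing the weakest selected group by the strongest unselected one lowers the loss by at least one fiftieth of the minimum group signal. This follows from two rows of the gradient equation and one tail bound. The proof needs a weaker design condition than the original and covers every maximum splicing size. We also deduce the selection consistency and the polynomial running time of the adaptive algorithm.

## 1 Introduction

Suppose that we observe
$$
y=\sum_{j=1}^J X_j\beta^*_j+\varepsilon\in\mathbb R^n,
$$
where the $p$ columns of a fixed design $X$ are divided into $J$ disjoint groups and $X_j$ contains the $p_j$ columns of group $j$. The best subset of groups problem is to minimize
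$$
L(\beta)=\frac1{2n}\|y-X\beta\|^2
$$
over vectors with at most $T$ nonzero groups.

Splicing treats such problems by exchanging selected variables for unselected ones. It was introduced by Zhu et al. (2020) and extended to groups by Zhang, Zhu, Zhu and Wang (2023), cited below as ZZZW. Their central result, Theorem 1, says that the output contains all relevant groups with high probability once $T$ reaches the true model size.

Their proof exchanges as many groups as are currently missing and estimates the signal that is still missing afterwards. It divides the groups into eight classes, bounds Schur complements and their inverses, and uses eight tail estimates. The exchange it studies is available to the algorithm only if the maximum splicing size $C_{\max}$ is large enough, whereas the recommended value is $C_{\max}=2$. The later analysis of splicing for general losses by Zhu et al. (2024) takes the maximum splicing size equal to the model size.

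Single exchanges have their own history for ungrouped variables, and we take the idea from there. Replacement steps were analyzed by Shalev-Shwartz, Srebro and Zhang (2010) and by Jain, Tewari and Dhillon (2011). Gamarnik and Zadik (2017) proved support recovery for a search over all single exchanges under Gaussian designs. Closest to our argument is the work of Axiotis and Sviridenko (2020). They exchange the smallest coefficient for the largest gradient entry and, at the true sparsity, obtain recovery bounds for restricted isometry constants below $1/3$. These results are not stated for groups or under the design condition of ZZZW, and we do not invoke them.

This paper makes three contributions.

- We prove the support recovery theorem of ZZZW from one exchange. We never ask whether the two exchanged groups are relevant, so no classification of groups is needed. The noise enters only through $X^\top\varepsilon$.
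- The proof gives explicit constants, allows any $C_{\max}\ge1$, and weakens the design condition.
- We derive selection consistency and the complexity bound, which are Theorems 2 and 4 of ZZZW.

The only results used without proof are two textbook facts about sub-Gaussian variables.

### 1.1 Organization

Section 2 recalls the algorithms and evaluates a single exchange. Section 3 states the conditions and the results, and Section 4 concludes. Complete proofs are in Appendix A. The main theorem needs only Sections A.1–A.3.

### 1.2 Notations

Vector norms are Euclidean and matrix norms are spectral. Subscripts on coefficient vectors and matrices refer to groups or to sets of groups. A set $\mathcal A\subseteq\{1,\dots,J\}$ has $|\mathcal A|$ groups and $\#\mathcal A=\sum_{j\in\mathcal A}p_j$ variables. Put
$$
\mathcal A^*=\{j:\beta_j^*\ne0\},\qquad s^*=|\mathcal A^*|\ge1,\qquad \vartheta=\min_{j\in\mathcal A^*}\|\beta^*_j\|^2,\qquad p_{\max}=\max_jp_j .
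$$
Let $\Gamma=X^\top X/n$ and $z=X^\top\varepsilon/n$. As in ZZZW, each group is orthonormalized, so that $\Gamma_{jj}=I$. The negative gradient of $L$ is
$$
d(\beta)=X^\top(y-X\beta)/n=\Gamma(\beta^*-\beta)+z. \tag{1}
$$
We write $L(\mathcal A)$ for the loss of the least-squares fit on $\mathcal A$.

## 2 Methodology

Both algorithms in this section are due to ZZZW.

### 2.1 Group-splicing algorithm

**Algorithm 1 (GSplicing).** The input is a set $\mathcal A$ of $T$ groups, an integer $1\le C_{\max}\le T$ and a threshold $\pi_T\ge0$. Repeat the following round.

1. Compute the least-squares fit $\beta$ on $\mathcal A$, and $d=d(\beta)$.
2. For $C=\min(C_{\max},J-T),\dots,1$, form $\tilde{\mathcal A}$ by removing the $C$ selected groups with the smallest $\|\beta_i\|$ and adding the $C$ unselected groups with the largest $\|d_j\|$. Ties are broken arbitrarily.
3. Replace $\mathcal A$ by the first candidate with $L(\mathcal A)-L(\tilde{\mathcal A})>\pi_T$. If there is none, return $\hat{\mathcal A}=\mathcal A$.

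The pseudocode of ZZZW prints the inequality in step 3 in reverse. We use the direction in their text and proofs. The algorithm stops because the loss strictly decreases and there are finitely many sets.

Whatever $C_{\max}$ is, the algorithm cannot stop while the candidate with $C=1$ is acceptable. The following lemma bounds the gain of that candidate.

**Lemma 1.** *Let $\beta$ be the least-squares fit on $\mathcal A$ and $d=d(\beta)$. For $i\in\mathcal A$, $j\notin\mathcal A$ and $\tilde{\mathcal A}=(\mathcal A\setminus\{i\})\cup\{j\}$,*
$$
2L(\mathcal A)-2L(\tilde{\mathcal A})\ \ge\ \|d_j+\Gamma_{ji}\beta_i\|^2-\|\beta_i\|^2 .
$$

### 2.2 Adaptive group-splicing algorithm

When $s^*$ is unknown, models are compared by the group information criterion
$$
\mathrm{GIC}(\mathcal A)=n\log L(\mathcal A)+\lambda\,\#\mathcal A,\qquad \lambda=\log J\,\log\log n .
$$

**Algorithm 2 (SGSplicing).** Set $\hat{\mathcal A}_0=\emptyset$. For $T=1,\dots,T_{\max}$, add to $\hat{\mathcal A}_{T-1}$ the unselected group with the largest $\|d_j\|$, and run Algorithm 1 from this set to obtain $\hat{\mathcal A}_T$. Return the set $\hat{\mathcal A}_T$ with the smallest GIC, together with its fit.

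Neither an addition nor an accepted exchange raises the loss. The loss is therefore nonincreasing along the whole run of Algorithm 2.

## 3 Theoretical properties

We keep the numbering of the conditions in ZZZW. Limits are taken as $n\to\infty$, with the error distribution fixed.

- **(C1)** The errors are i.i.d. with mean zero, and $P(|\varepsilon_1|>x)\le2e^{-x^2/\sigma^2}$ for all $x\ge0$.

Let $v$ be the error variance. We use two standard consequences of (C1) (Vershynin, 2018, Propositions 2.5.2 and 2.6.1, Lemma 2.7.6 and Corollary 2.8.3). There are $K>0$, an absolute multiple of $\sigma^2$, and $c_0>0$, depending only on the error distribution, such that
$$
E\exp\{(a^\top\varepsilon)^2/K\}\le2\quad\text{for every fixed }a\text{ with }\|a\|\le1, \tag{2}
$$
$$
P\big(\,\big|\|\varepsilon\|^2/n-v\big|>v/4\,\big)\le2e^{-c_0n}. \tag{3}
$$
Only (2) is needed for the main theorem.

Let $c_*(T)$ and $c^*(T)$ be the smallest and largest eigenvalues of the matrices $\Gamma_{\mathcal{AA}}$ with $|\mathcal A|\le T$. Let $\omega_T$ be the maximum of $\|\Gamma_{\mathcal{AB}}\|$ over disjoint sets with $|\mathcal A|,|\mathcal B|\le T$.

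- **(C2)** $c_*(2T)>0$.
- **(C3)** With $\rho=\omega_T/c_*(T)$ and some $0<\eta<1$,
$$
0\le\mu_T:=\frac{8c^*(T)(1+\eta)^2\rho^2(1+\rho)^2}{(1-\eta)\,c_*(T)\,(1-\rho^2)}<1 .
$$

We replace these two conditions by
$$
\omega_T\le c_*(T)/3. \tag{D}
$$
Condition (C3) implies (D). Indeed, if $\rho>1/3$ and $\mu_T\ge0$, then $\rho<1$ and $\mu_T\ge8\rho^2(1+\rho)^2>128/81$. The implication also holds when (C3) is stated with non-sharp eigenvalue bounds.

For comparison, put $\delta=\max\{1-c_*(2T),\,c^*(2T)-1\}$. ZZZW give $\delta\le0.188$ as sufficient for (C3). Since $\omega_T\le\delta$ and $c_*(T)\ge1-\delta$, condition (D) holds whenever $\delta\le1/4$.

The next two conditions concern the signal and the threshold.

- **(C4)** $Tp_{\max}\log p\,\log\log n=o(n\vartheta)$.
- **(C5)** $\pi_T=O(Tp_{\max}\log p\,\log\log n/n)$.

### 3.1 Statistical properties

#### 3.1.1 Support recovery

**Theorem 1.** *Assume (D), $T\ge s^*$ and $\pi_T<\vartheta/50$. On the event*
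$$
\mathcal E_T=\Big\{\|z_{\mathcal B}\|\le\sqrt\vartheta/40\ \text{ for all }|\mathcal B|\le T\Big\},
$$
*Algorithm 1 returns $\hat{\mathcal A}\supseteq\mathcal A^*$ for every initial set and every $C_{\max}\ge1$. In particular, $\hat{\mathcal A}=\mathcal A^*$ if $T=s^*$. Under (C1),*
$$
P(\mathcal E_T)\ge1-2J\exp\Big\{-\frac{n\vartheta}{1600\,K\,Tp_{\max}}\Big\}.
$$

**Proof sketch.** Suppose that $m$ relevant groups are missing. Equation (1) shows that the gradient is large on these groups, while the coefficients are small on at least $m$ selected groups. Averaging transfers both bounds to the two groups that the algorithm exchanges. Lemma 1 then gives a gain of at least $\vartheta/50$. ∎

Theorem 1 and Corollary 1 of ZZZW follow at once.

**Corollary 1.** *Assume (C1)–(C5) and $T\ge s^*$. Then*
$$
P(\hat{\mathcal A}\supseteq\mathcal A^*)\ge1-\delta_1-\delta_2\to1,
$$
*where $\delta_1=O(pe^{-C_1n\vartheta/(s^*p_{\max})})$ and $\delta_2=O(pe^{-C_2n\vartheta/(Tp_{\max})})$ for constants $C_1,C_2>0$. If $T=s^*$, the same holds for $P(\hat{\mathcal A}=\mathcal A^*)$.*

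Indeed, (C3) gives (D), and (C4) and (C5) give $\pi_T=o(\vartheta)$. Theorem 1 thus applies for all large $n$, and we may take $\delta_1=0$ and $C_2=1/(1600K)$. Finally, $\delta_2\to0$ by (C4).

#### 3.1.2 Selection consistency

The choice of model size requires two more conditions.

- **(C6)** $\lambda\,\#\mathcal A^*=o(n)$, and $\#\hat{\mathcal A}_{T_{\max}}\le N$ for a nonrandom $N$ with $N\log p=o(n)$.
- **(C7)** $p_{\max}=o(J^{\log\log n})$.

**Theorem 2.** *Assume (C1) with $v>0$, and (C5)–(C7). Assume also that (D) and (C4) hold at $T_{\max}\ge s^*$. There is $0<\alpha<1$ such that, for large $n$ and with probability $1-O(p^{-\alpha})$, we have $\hat{\mathcal A}_{s^*}=\mathcal A^*$ and*
$$
\mathrm{GIC}(\mathcal A)>\mathrm{GIC}(\mathcal A^*)
$$
*for every $\mathcal A\neq\mathcal A^*$ in the family*
$$
\mathcal F=\{\hat{\mathcal A}_1,\dots,\hat{\mathcal A}_{T_{\max}}\}\cup\{\mathcal A:|\mathcal A|\le T_{\max},\ \#\mathcal A\le N\}.
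$$
*On this event, Algorithm 2 returns $\mathcal A^*$ and the oracle least-squares estimator.*

**Proof sketch.** We use the usual division into underfitted and overfitted models, as in Chen and Chen (2008) and ZZZW. One convexity inequality handles both. Omitting a relevant group costs a fixed multiple of $\vartheta$ in loss, and adding irrelevant groups recovers at most half of their penalty. ∎

This contains Theorem 2 and Corollary 2 of ZZZW, whose minimum ranges over the sets produced by the algorithm. Some restriction on the competing sets is necessary, because a set that interpolates $y$ has $\mathrm{GIC}=-\infty$.

### 3.2 Convergence properties

For the running time, we take the threshold to be at least of the order in (C5), as ZZZW do in proving their Theorem 4. Their recommended threshold has $\gamma=0.1$ below. Put
$$
R=\frac{\|y\|^2}{p_{\max}\log p\,\log\log n}.
$$

**Theorem 3.** *Suppose that $\pi_T\ge\gamma Tp_{\max}\log p\,\log\log n/n$ for all $T$ and a constant $\gamma>0$. Then Algorithm 2 performs at most $T_{\max}+R/(2\gamma)$ rounds. If (C1) holds, and (D) and (C4) hold at $T_{\max}\ge s^*$, then with probability $1-O(1/p)$ it uses*
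$$
O\big(R\,(np+n^2T_{\max}p_{\max}+J)\,C_{\max}\big)
$$
*arithmetic operations.*

**Proof sketch.** The gains of all accepted exchanges sum to at most the initial loss. This bounds the number of rounds, which we multiply by the cost of one round. ∎

The bound is dominated by the term $nR\,(np+nT_{\max}p_{\max}+J)\,C_{\max}$ in Theorem 4 of ZZZW, and so implies that theorem. Their Theorem 3, on a geometric rate for the iterates, is neither needed nor reproved here.

## 4 Conclusion

Support recovery for group splicing depends only on the smallest exchange that the algorithm tries. Under (D), and on one event that does not involve the iterates, this exchange improves every set of $T\ge s^*$ groups that omits a relevant group. The guarantee therefore extends to any descent method that tests this exchange before stopping, whatever other moves it makes. We have not optimized the constants.

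## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

The residual $r=y-X\beta$ is orthogonal to the columns of $X_i$, and $\Gamma_{ii}=I$. Setting $\beta_i$ to zero thus changes the residual to $r+X_i\beta_i$ and raises $2L$ by $\|\beta_i\|^2$. Since $\Gamma_{jj}=I$, regressing the new residual on $X_j$ lowers $2L$ by
$$
\|X_j^\top(r+X_i\beta_i)/n\|^2=\|d_j+\Gamma_{ji}\beta_i\|^2 .
$$
The resulting coefficient vector is supported on $\tilde{\mathcal A}$, so its loss is at least $L(\tilde{\mathcal A})$. ∎

### A.2 Auxiliary lemmas

The first lemma is a group version of the averaging argument in Bandeira et al. (2013, Lemma 11), who attribute the technique to Bourgain and coauthors.

**Lemma 2.** *Condition (D) implies $c_*(T)\ge3/5$.*

*Proof.* Let $u$ be a unit vector supported on at most $T$ groups. Write $u=u'+u''$, assigning each group to one of the two parts by an independent fair coin. Since $\|u'\|\|u''\|\le1/2$,
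$$
u^\top\Gamma u-(u'-u'')^\top\Gamma(u'-u'')=4u'^\top\Gamma u''\ge-2\omega_T .
$$
The second quadratic form has expectation $\sum_ju_j^\top\Gamma_{jj}u_j=1$. Hence $c_*(T)\ge1-2\omega_T\ge1-\frac23c_*(T)$. ∎

**Lemma 3.** *Assume (C1). Let $W$ be a fixed $n\times p$ matrix, grouped like $X$, whose columns have norm at most $\sqrt n$. For $t>0$, with probability at least $1-2Je^{-t/K}$,*
$$
\|W_{\mathcal B}^\top\varepsilon/n\|^2\le t\,\#\mathcal B/n\quad\text{for all }\mathcal B .
$$

*Proof.* The quantity $Q_j=\|W_j^\top\varepsilon\|^2/(np_j)$ is an average of $p_j$ terms $(a^\top\varepsilon)^2$ with $\|a\|\le1$. Convexity and (2) give $Ee^{Q_j/K}\le2$, so $P(Q_j>t)\le2e^{-t/K}$. Take a union bound over $j$ and sum over $j\in\mathcal B$. ∎

### A.3 Proof of Theorem 1

The bound on $P(\mathcal E_T)$ is Lemma 3 with $W=X$ and $t=n\vartheta/(1600\,Tp_{\max})$.

Assume $\mathcal E_T$. Let $\mathcal A$ be the output, $\beta$ its fit and $d=d(\beta)$. Suppose that $\mathcal M=\mathcal A^*\setminus\mathcal A$ has $m\ge1$ groups, and put
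$$
c=c_*(T),\qquad h=\beta^*-\beta,\qquad b=\|h_{\mathcal M}\|=\|\beta^*_{\mathcal M}\|\ge\sqrt{m\vartheta}.
$$
Both $\mathcal A$ and $\mathcal M$ have at most $T$ groups, and $c\ge3/5$ by Lemma 2. Hence $\|z_{\mathcal A}\|$ and $\|z_{\mathcal M}\|$ are at most $b/40\le cb/24$.

The vector $h$ is supported on $\mathcal A\cup\mathcal M$, and $d_{\mathcal A}=0$. The rows $\mathcal A$ and $\mathcal M$ of (1) therefore read
$$
0=\Gamma_{\mathcal{AA}}h_{\mathcal A}+\Gamma_{\mathcal{AM}}h_{\mathcal M}+z_{\mathcal A},\qquad
d_{\mathcal M}=\Gamma_{\mathcal{MM}}h_{\mathcal M}+\Gamma_{\mathcal{MA}}h_{\mathcal A}+z_{\mathcal M}.
$$
The diagonal blocks have eigenvalues at least $c$, and the off-diagonal blocks have norm at most $c/3$. Thus
$$
\|h_{\mathcal A}\|\le\frac b3+\frac b{24}=\frac{3b}8,\qquad
\|d_{\mathcal M}\|\ge cb-\frac{cb}8-\frac{cb}{24}=\frac{5cb}6 .
$$

Let $i\in\mathcal A$ minimize $\|\beta_i\|$, and let $j\notin\mathcal A$ maximize $\|d_j\|$. The set $\mathcal A\setminus\mathcal A^*$ has $T-s^*+m\ge m$ groups, and $\beta=-h$ on it. Averaging squared norms over this set and over $\mathcal M$ gives
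$$
\|\beta_i\|\le\frac38\cdot\frac b{\sqrt m},\qquad \|d_j\|\ge\frac{5c}6\cdot\frac b{\sqrt m}.
$$
Consequently,
$$
\|d_j+\Gamma_{ji}\beta_i\|\ge\Big(\frac{5c}6-\frac c8\Big)\frac b{\sqrt m}\ge\frac{17}{40}\cdot\frac b{\sqrt m}.
$$
By Lemma 1, exchanging $i$ for $j$ lowers the loss by at least
$$
\frac12\Big[\Big(\frac{17}{40}\Big)^2-\Big(\frac38\Big)^2\Big]\frac{b^2}m=\frac{b^2}{50\,m}\ge\frac\vartheta{50}>\pi_T .
$$
This exchange is the candidate with $C=1$, so the algorithm could not have stopped at $\mathcal A$. Hence $\mathcal M=\emptyset$. ∎

### A.4 Proof of Theorem 2

Throughout, $n$ is large. Let $\beta^o$ be the least-squares fit on $\mathcal A^*$, and let $H$ be the orthogonal projection onto the column space of $X_{\mathcal A^*}$. Then $w=d(\beta^o)=X^\top(I-H)\varepsilon/n$, and $w_{\mathcal A^*}=0$.

*The event.* Put $t=\min\{v\lambda/10,\ 2K\log p\}$. We work on the event that
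$$
\|z_{\mathcal B}\|^2,\ \|w_{\mathcal B}\|^2\le\frac{t\,\#\mathcal B}n\ \text{ for all }\mathcal B,\qquad \frac{3v}4\le2L(\beta^*)\le\frac{5v}4. \tag{4}
$$
By (3) and Lemma 3, applied to $X$ and to $(I-H)X$, this event fails with probability at most $4Je^{-t/K}+2e^{-c_0n}$.

Let $\theta=v/(10K)$. Condition (C7) gives $p\le Jp_{\max}\le J^{1+\log\log n}$, so
$$
Je^{-t/K}\le\max\{J^{1-\theta\log\log n},\,p^{-1}\}\le\max\{p^{-\theta/2},\,p^{-1}\}.
$$
Also $\log p=o(n)$ by (C6). The failure probability is therefore $O(p^{-\alpha})$ with $\alpha=\min(\theta,1)/2$.

By (C4), the event (4) implies $\mathcal E_{T_{\max}}$. Both this event and (D) pass to smaller model sizes, and $\pi_{s^*}=o(\vartheta)$. Theorem 1 gives $\hat{\mathcal A}_{s^*}=\mathcal A^*$.

*A convexity inequality.* Splitting a vector into two parts with at most $T_{\max}$ groups each shows that
$$
c_*(2T_{\max})\ge c_*(T_{\max})-\omega_{T_{\max}}\ge2/5,
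$$
by (D) and Lemma 2. Suppose that $u$ and $u'$ agree outside a set $\mathcal B$ of at most $2T_{\max}$ groups. With $x=\|u'-u\|$ and $g=\|d(u)_{\mathcal B}\|$, expanding the square gives
$$
2L(u')-2L(u)\ \ge\ \tfrac25x^2-2gx\ \ge\ -\tfrac52g^2. \tag{5}
$$
In each use of (5), $u'$ is the fit on a set $\mathcal A\in\mathcal F$ and $\mathcal B=\mathcal A\cup\mathcal A^*$.

If $\#\mathcal A\le N$, then (5) with $u=\beta^*$, together with (4) and (C6), yields
$$
2L(\mathcal A)\ge\frac{3v}4-\frac{5t\,(N+\#\mathcal A^*)}{2n}\ge\frac v2. \tag{6}
$$
In particular, (6) holds for $\hat{\mathcal A}_{T_{\max}}$. The loss is nonincreasing along Algorithm 2, so $2L(\mathcal A)\ge v/2$ for all $\mathcal A\in\mathcal F$.

*Case $\mathcal A\not\supseteq\mathcal A^*$.* Take $u=\beta^*$ in (5). Here $x\ge\sqrt\vartheta$ and $g\le\sqrt\vartheta/20$, so $2L(\mathcal A)\ge2L(\beta^*)+3\vartheta/10$. Since $2L(\mathcal A^*)\le2L(\beta^*)\le5v/4$,
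$$
\mathrm{GIC}(\mathcal A)-\mathrm{GIC}(\mathcal A^*)\ge n\log\Big(1+\frac\vartheta{5v}\Big)-\lambda\,\#\mathcal A^* .
$$
The first term is at least a constant multiple of $n\min(1,\vartheta)$. The second is $o(n)$ by (C6) and $o(n\vartheta)$ by (C4). The difference is therefore positive.

*Case $\mathcal A\supsetneq\mathcal A^*$.* Put $q=\#\mathcal A-\#\mathcal A^*$ and take $u=\beta^o$ in (5). As $w_{\mathcal A^*}=0$, we have $g^2\le tq/n$. Using $2L(\mathcal A)\ge v/2$, we obtain
$$
n\log\frac{L(\mathcal A^*)}{L(\mathcal A)}\le n\,\frac{2L(\mathcal A^*)-2L(\mathcal A)}{2L(\mathcal A)}\le\frac{5tq}v\le\frac{\lambda q}2 .
$$
Hence $\mathrm{GIC}(\mathcal A)-\mathrm{GIC}(\mathcal A^*)\ge\lambda q/2>0$. ∎

### A.5 Proof of Theorem 3

The loss starts at $\|y\|^2/(2n)$ and never increases. Each accepted exchange lowers it by at least $\gamma p_{\max}\log p\,\log\log n/n$, so at most $R/(2\gamma)$ exchanges are accepted. Each model size adds one final round in which nothing is accepted. This proves the first claim.

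By (C4) and Theorem 1, $\mathcal E_{T_{\max}}$ has probability $1-O(1/p)$. On this event, Lemma 2 gives
$$
\|y\|^2/n\ge\beta^{*\top}\Gamma\beta^*+2z^\top\beta^*\ge\Big(\frac35-\frac1{20}\Big)\|\beta^*\|^2\ge\frac\vartheta2 .
$$
Thus $T_{\max}=o(R)$ by (C4), and there are $O(R)$ rounds.

Every fitted submatrix has full column rank by Lemma 2, so it has $q\le\min(n,T_{\max}p_{\max})$ columns. A fit by QR decomposition costs $O(nq^2)=O(n^2T_{\max}p_{\max})$ operations. A round needs at most $C_{\max}+1$ fits, $O(np)$ operations for the gradient and the group norms, and $O(JC_{\max})$ operations to choose the groups. Multiplying by $O(R)$ completes the proof. ∎

## References

Axiotis, K. and Sviridenko, M. (2020). Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.

Bandeira, A. S., Fickus, M., Mixon, D. G. and Wong, P. (2013). The road to deterministic matrices with the restricted isometry property. *Journal of Fourier Analysis and Applications* 19. arXiv:1202.1234.

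Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95, 759–771.

Gamarnik, D. and Zadik, I. (2017). Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm. arXiv:1711.04952.

Jain, P., Tewari, A. and Dhillon, I. S. (2011). Orthogonal matching pursuit with replacement. arXiv:1106.2774.

Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20, 2807–2832.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, Y., Zhu, J., Zhu, J. and Wang, X. (2023). A splicing approach to best subset of groups selection. *INFORMS Journal on Computing* 35. doi:10.1287/ijoc.2022.1241. Our references are to the arXiv version, arXiv:2104.12576.

Zhu, J., Wen, C., Zhu, J., Zhang, H. and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. *Proceedings of the National Academy of Sciences* 117, 33117–33123.

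Zhu, J., Zhu, J., Wang, Z., Tang, B., Lin, H. and Wang, X. (2024). Sparsity-constraint optimization via splicing iteration. arXiv:2406.12017.
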